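# Distance Preserving Graph Embedding with Few Outliers in Linear Space and Almost Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how to map $n$ objects to $\mathbb R^d$, for fixed $d$, so that the sum of squared differences between distances and given dissimilarities is small. Asano et al. gave an algorithm that uses linear space and cubic time and has no approximation guarantee. We give a randomized algorithm for the real RAM that uses linear space and $n^{1+o(1)}$ time, given an upper bound $M$ on the dissimilarities. It discards $o(n)$ objects and embeds the others with error at most $(1+o(1))\,\mathrm{OPT}+M^2/n^C$, for any constant $C$. With $O(n^2)$ time and linear space, all objects are embedded with error at most $(1+o(1))\,\mathrm{OPT}$ plus a $2^{-(\log n)^{\Omega(1)}}$ fraction of the sum of squared dissimilarities. The dissimilarities need not form a metric.

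## 1 Introduction

Let $S$ be a set of $n$ objects. A function returns in constant time the dissimilarity $\delta_{ij}=\delta_{ji}\ge0$ of any two of them, with $\delta_{ii}=0$. Least-squares multi-dimensional scaling asks for points $x_i\in\mathbb R^d$ whose distances fit these numbers. For large $n$ the dissimilarity matrix cannot be stored.

Asano et al. [3, Theorem 4.1] compute an embedding in $O(n)$ space and $O(n^3+n^{3/2}t)$ time, where $t$ counts the iterations of a numerical optimizer. They do not bound its error, and they ask for a linear-space algorithm of provable quality. We lower the running time and prove a guarantee for their objective.

### Contribution

For $U\subseteq S$, summing over ordered pairs, put
$$E_U(X)=\sum_{i,j\in U}(|x_i-x_j|-\delta_{ij})^2,\qquad \mathrm{OPT}=\min_XE_S(X),\qquad \Delta^2=\sum_{i,j\in S}\delta_{ij}^2 .$$
Let $\varepsilon=(\log n)^{-c}$ and $\tau=2^{-(\log n)^c}$, where $c>0$ depends only on $d$. For every fixed $d$ we obtain the following, with high probability and in $O(n)$ space.

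1. Given $M\ge\max\delta_{ij}$ and a constant $C$, we embed a set $U$ of at least $(1-\tau)n$ objects with $E_U\le(1+\varepsilon)\mathrm{OPT}+M^2/n^C$, in $n^{1+o(1)}$ time (Theorem 4.5).
2. We embed all objects with $E_S\le(1+\varepsilon)\mathrm{OPT}+\tau\Delta^2$, in $O(n^2)$ time (Theorem 4.6).
3. If all dissimilarities of distinct objects lie in $[1,\tau^{-1/(d+3)}]$, we embed all objects with $E_S\le(1+2\varepsilon)\mathrm{OPT}$, in $n^{1+o(1)}$ time (Corollary 4.7).

The algorithm repeatedly improves its current embedding. It clusters the objects by a quadtree and moves the clusters by isometries taken from short lists. Replacing the embedding of a cluster by another with nearly the same few moments barely affects the other objects. Hence dynamic programming needs only $n^{o(1)}$ embeddings per cluster.

We do not obtain a purely multiplicative bound on all objects for all inputs. For $d\ge4$, we show that this would give a subexponential approximation scheme for Max-Cut. Our bounds are asymptotic, and we make no claim of practicality.

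### Organization

Section 2 discusses earlier work and fixes the model. Section 3 builds the clusters and their possible motions. Section 4 gives the embedding algorithm. Section 5 contains the reduction from Max-Cut, and Section 6 lists open questions.

## 2 Related Work

### 2.1 Multi-Dimensional Scaling

Minimizing $E_S$ is NP-hard even on the line [9], where Dhamdhere [11] gave a logarithmic approximation. The closest result to ours is due to Anderson, Bakshi and Hopkins [1]. For $B$-bit inputs and any $\epsilon>0$, they achieve $\mathrm{OPT}+\epsilon\Delta^2$ in time $B^{\mathrm{poly}(d,1/\epsilon)}\mathrm{poly}(n)$. Since $\mathrm{OPT}\le\Delta^2$, our second result implies such a bound for fixed $d$ and $\epsilon$, with quadratic time and linear space on a real RAM. Our first result remains meaningful when $\mathrm{OPT}/\Delta^2$ is polynomially small.

Stochastic gradient methods need little memory and perform well in experiments [15]. Approximation algorithms are also known for other objectives, namely the Kamada–Kawai energy [5, 10] and the number of violated distances [8, 12]. Sidiropoulos, Wang and Wang [17] introduced embeddings with outliers, for exact fit and for the maximum error.

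### 2.2 Tools and Model

We borrow several ideas:

- dynamic programming on a randomly shifted quadtree [2];
- keeping one solution per rounded state [16];
- maximum-volume bases [4];
- sampling columns by squared length [13];
- a Procrustes inequality of the kind used in [18];
- pointwise Lipschitz bounds in the spirit of [14].

The versions we need are proved below.

We use a real RAM that can draw uniform random reals and find roots of polynomials of bounded degree. One result is used as a black box [7]. Consider a first-order formula over the reals with a constant number of variables and $s$ polynomials of bounded degree. It can be decided, and a witness found, in $s^{O(1)}$ steps.

## 3 Clustering

Throughout, $n$ is sufficiently large, $\lambda=\lceil(\log n)^{2c}\rceil$ and $\Gamma=2^\lambda$. Thus $\Gamma$ exceeds every fixed power of $\log n$. The exponents in $\lambda^{O(1)}$ and $\Gamma^{O(1)}$ depend only on $d$. Matrix norms are Frobenius norms.

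The working precision is $\kappa=\Gamma^{-C_1}$. The letter $\nu$ stands for any bound $\kappa^{\Omega(1)}\Gamma^{O(1)}$ whose exponents do not depend on $C_1$. We choose $C_1$ last, so that every $\nu$ is at most $\Gamma^{-2}$.

Until Lemma 4.4 we fix $V\subseteq S$, an embedding $Y=(y_i)$ of $V$, and $\sigma>0$ with $\operatorname{diam}Y\le n^{O(1)}\sigma$. Put $r_{ij}=|y_i-y_j|$ and $R_{ij}=\delta_{ij}-r_{ij}$. Call $\sigma$ *valid* if $\|R\|\le\sigma n$.

### 3.1 A hierarchy of clusters

Let $L_0=\max(2\operatorname{diam}Y,\,2\sigma\sqrt n)$ and $L_\ell=2^{-\ell}L_0$. Rotate $Y$ uniformly at random, translate it into $[0,L_0/2]^d$, and add a uniform vector from $[0,L_0/2)^d$.

A *cluster* $P$ of level $\ell$ consists of the objects in a nonempty dyadic cube of side $L_P=L_\ell$. Put $u_P=\sigma\sqrt{n/|P|}$. Starting from the root, we split each cluster into its subcubes unless $L_P\le u_P$, in which case it is *terminal*. The root is not terminal, and the depth is at most $h=\lceil\log_2(L_0/\sigma)\rceil=O(\log n)$.

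Let $P(i,j)$ be the deepest cluster containing $i$ and $j$. Its level is the *level of the pair*, and $u_{ij}=u_{P(i,j)}$. For every $i$,
$$\sum_ju_{ij}^2\le(h+1)\sigma^2n.\tag{1}$$

If $|\psi_{ij}|\le\Gamma^{O(1)}u_{ij}^2$, we can *estimate* $\sum_j\psi_{ij}$ to within $\kappa\sigma^2n$ by sampling $\Gamma^{O(1)}$ objects from each cluster containing $i$. By Hoeffding's inequality, this fails with probability $n^{-\omega(1)}$. We assume from now on that all estimates succeed.

Let $\bar R_{ij}$ be $R_{ij}$ truncated to $[-\Gamma^{50}u_{ij},\Gamma^{50}u_{ij}]$. A pair is *clipped* if $\bar R_{ij}\ne R_{ij}$.

Each nonterminal cluster draws $\Gamma^4$ *anchors* from its objects, uniformly and independently. A family of anchors *covers* $y\in\mathbb R^d$ if $(1,y)=\sum_ac_a(1,y_a)$ with $\sum|c_a|\le d+1$. An object $i$ is *retained* if all of the following hold:

- for $1\le\ell\le h$, the point $y_i$ is at distance at least $L_\ell/\Gamma^4$ from the boundary of its level-$\ell$ cube;
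- the anchors of each nonterminal cluster containing $i$ cover $y_i$;
- the estimate of $\sum_j\bar R_{ij}^2$ is at most $\Gamma^4\sigma^2n$.

Let $V'$ be the set of retained objects. If $i\in V'$ and $P=P(i,j)$ is nonterminal, then $r_{ij}\ge L_P/(2\Gamma^4)$.

In any finite family of vectors $(1,y)$, a maximum-volume basis expresses the others with coefficients in $[-1,1]$. By symmetry, a random object of a cluster is therefore uncovered with probability at most $(d+1)/(\Gamma^4+1)$. For valid $\sigma$, the three conditions thus remove $O(hn/\Gamma^4)$ objects in expectation. Hence $|V\setminus V'|\le n/(2\Gamma^3)$ with probability $1-o(1)$.

### 3.2 Rigidity

A *site* is a pair $\omega=(y,x)$ consisting of an old and a new position. Isometries act on $x$ only. For two sites put
$$K=|x-x'|-|y-y'|,\qquad D=|x-x'|+|y-y'|,\qquad G=KD .$$
Then $|K|\le\sqrt{|G|}$ and $|K|\le|G|/|y-y'|$. The function $f_\omega(z)=|x-z|^2-|y-z|^2$ is affine. With $e=x-y$ and $e'=x'-y'$,
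$$G(\omega,\omega')=f_\omega(y')+f_{\omega'}(y)-2\langle e,e'\rangle,\qquad |e|^2=f_\omega(y).\tag{2}$$

**Lemma 3.1** *Let $\omega_a=(y_a,x_a)$, $a\in A$, be sites with tolerances $\theta_a>0$, and let $\theta=\min\theta_a$. For sites $\omega=(y,x)$ with $y$ covered by the members of tolerance $\theta$, define*
$$t(\omega)=\max_a\sqrt{|f_\omega(y_a)|/\theta_a},\qquad s(\omega)=\max_a\sqrt{|G(\omega,\omega_a)|/\theta_a}.$$

*(i) If $t(\omega),t(\omega')\le t$, then $|e|^2\le(d+1)t^2\theta$ and $|G(\omega,\omega')|\le4(d+1)t^2\theta$.*

*(ii) If $|G(\omega_a,\omega_b)|\le\theta_a\theta_b/\theta$ for all $a,b$, then some isometry $g$ satisfies $|s(g\omega)-t(\omega)|\le8\sqrt{(d+1)|A|}$ for all such $\omega$.*

**Proof:** At covered points, $|f_\omega|\le(d+1)t^2\theta$. So (i) follows from (2).

For (ii), translate the two coordinates so that a member of tolerance $\theta$ becomes $(0,0)$. Let $\mathsf Y$ and $\mathsf X$ have rows $y_a/\theta_a$ and $x_a/\theta_a$. By polarization, every entry of $N=\mathsf X\mathsf X^T-\mathsf Y\mathsf Y^T$ has absolute value at most $3/(2\theta)$.

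By the polar decomposition, an orthogonal map applied to the $x_a$ makes $\mathsf Y^T\mathsf X$ symmetric positive semidefinite. We show that the identity now serves as $g$. Put $F=\mathsf X-\mathsf Y$ and $W=\mathsf X+\mathsf Y$. Since $F^TW$ is symmetric,
$$4\|N\|^2=\|WF^T+FW^T\|^2=2\|WF^T\|^2+2\operatorname{tr}\big((F^TW)^2\big)\ge2\|WF^T\|^2 .$$
Also $F^TF\preceq W^TW$, so $\|FF^T\|\le\|WF^T\|$. Thus $\|FF^T\|$ and $\|\mathsf YF^T\|$ are at most $3|A|/\theta$. Since $f_{\omega_a}(y_b)=|x_a|^2-|y_a|^2-2\langle e_a,y_b\rangle$, we get
$$|f_{\omega_a}(y_b)|\le7|A|\theta_a\theta_b/\theta .$$

Put $\gamma^2=7(d+1)|A|$, $t=t(\omega)$ and $s=s(\omega)$. Then $|f_{\omega_a}(y)|\le\gamma^2\theta_a$ and $|e||e_a|\le\gamma t\theta_a$. By (2), $|s^2-t^2|\le\gamma^2+2\gamma t$. This gives $s\le t+\gamma$ and $t\le s+3\gamma$. □

### 3.3 Configurations

Give the anchors of $P$ the tolerance $\theta_P=\Gamma^{21}L_Pu_P$. For a cluster $q$ of level $\ell$, let $A_q$ consist of the anchors of all nonterminal clusters on the path from the root to $q$.

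Let $\Omega_q$ be the set of sites $(y,x)$ such that $y$ lies in the closed cube of $q$, each of these clusters covers $y$, and
$$t(y,x)\le2\Gamma^3(h+1-\ell),$$
where $t$ refers to $A_q$. The function $t$ depends only on the old positions of the anchors, so the algorithm knows $\Omega_q$.

The least tolerance in $A_q$ is at most $4\Gamma^{21}L_q\min(L_q,u_q)$; for terminal $q$, use its parent. By Lemma 3.1(i), sites in $\Omega_q$ satisfy
$$|x-y|\le\Gamma^{15}L_q,\qquad |G(\omega,\omega')|\le\Gamma^{30}L_qu_q.\tag{3}$$

A *pose* of a child $q$ of $P$ is an isometry $g$ with $g\Omega_q\subseteq\Omega_P$. The identity is a pose. A *configuration* of a cluster consists of:

- a pose for every proper descendant;
- a set of *active* objects, all of them retained;
- for each active $i$, a site $(y_i,x)\in\Omega_T$, where $T$ is the terminal cluster of $i$.

Composing the poses gives an embedding $X$ of the active objects. Unless we say otherwise, a configuration is one of the root. Write $K_{ij},D_{ij},G_{ij}$ for the values at active $i,j$. By (3), and by the lower bound on $r_{ij}$ when $P(i,j)$ is nonterminal,
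$$|K_{ij}|\le\Gamma^{35}u_{ij},\qquad\text{and hence}\qquad\sum|R_{ij}-\bar R_{ij}|\,|K_{ij}|\le\Gamma^{-15}\|R\|^2.\tag{4}$$

Let $X^*$ minimize $E_V$, and use stars for the values at the sites $(y_i,x_i^*)$. For valid $\sigma$ we have $\|K^*\|\le2\sigma n$.

**Lemma 3.2** *For valid $\sigma$, the following hold with probability $1-o(1)$.*

*(i) Some configuration agrees with $X^*$ up to an isometry and leaves at most $n/\Gamma^{11}$ retained objects inactive. Its active objects satisfy $\sum_jK_{ij}^{*2}\le\Gamma^{20}\sigma^2n$.*

*(ii) The sum of $K_{ij}^{*2}$ over clipped pairs in $V'$ is at most $\sigma^2n^2/\Gamma^2$.*

**Proof:** Let $k_i\ge1$ be the least number with the following two properties. First, $\sum_jK^{*2}_{ij}\le k_i^2\sigma^2n$. Second, $|K^*_{ab}|\le k_iu_P$ whenever $i\in P$, $b$ is an anchor of $P$, and $a$ is either $i$ or an anchor of a cluster on the path from $P$ down to $i$.

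Fix the two levels and the two sample indices. Then the expected sum over $i$ of $K_{ab}^{*2}/u_P^2$ is at most $\|K^*\|^2/(\sigma^2n)\le4n$. There are $O(h^2\Gamma^8)$ such choices, so $\sum k_i^2\le\Gamma^9n$ with probability $1-o(1)$.

(i) Activate the retained $i$ with $k_i\le\Gamma^{10}$. For such $i$, all the pairs above satisfy
$$|G^*_{ab}|\le|K^*_{ab}|\,(2\sqrt dL_P+|K^*_{ab}|)\le\theta_P .$$
So if $q$ contains an active object, Lemma 3.1(ii) applies to $A_q$ with the sites $(y_a,x_a^*)$. It gives an isometry $g_q$ with $|s(g_q\omega)-t(\omega)|\le\Gamma^3$.

Active objects have $s\le1$, so $g_q^{-1}$ maps their sites into $\Omega_q$. Passing from $q$ to its parent $P$ cannot increase $s$, because $A_P\subseteq A_q$. Hence $g_P^{-1}g_q$ is a pose. Clusters without active objects receive the identity.

(ii) Let $i,j\in V'$, $P=P(i,j)$ and $k=\max(k_i,k_j)u_P$. We claim that $|K^*_{ij}|\le\Gamma^{10}k$.

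If $P$ is terminal, averaging the triangle inequality over a third object of $P$ gives $|x_i^*-x_j^*|\le2k+2\sqrt dL_P$, which suffices. Otherwise, apply both parts of Lemma 3.1 to the anchors of $P$ alone, with the common tolerance $\theta=k(2\sqrt dL_P+k)$. This gives $|G^*_{ij}|\le\Gamma^5\theta$. The claim follows from $|K|\le|G|/r_{ij}$ if $k\le L_P$, and from $|K|\le\sqrt{|G|}$ if $k>L_P$.

In a retained row, the sum of $u_{ij}^2$ over clipped pairs is at most $2\Gamma^{-96}\sigma^2n$. The sum in (ii) is therefore at most $4\Gamma^{-76}\sigma^2n\sum k_i^2$. □

We now make the choices finite. For fixed $\omega'$, the value $G(\omega,\omega')$ is linear in
$$\varphi(\omega)=(1,\,y,\,x,\,|x|^2-|y|^2)\in\mathbb R^{2d+2},$$
and isometries act linearly on $\varphi$. Choose sites $\omega_r\in\Omega_q$ whose images form a maximum-volume basis of the span of $\varphi(\Omega_q)$. The coordinates $\alpha(\omega)$ of any $\omega\in\Omega_q$ in this basis lie in $[-1,1]$ and sum to $1$, and
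$$G(\omega,\omega')=\sum_r\alpha_r(\omega)\,G(\omega_r,\omega').\tag{5}$$

Describe a pose $g$ by the coordinates of the sites $g\omega_r$ in the basis of the parent. We *list* one pose from each grid cube of side $\kappa$ that contains one. In the same way, we list sites $(y_i,x)\in\Omega_T$ for each retained $i$. Each $\Omega_q$ is defined by $\Gamma^{O(1)}$ constraints of degree at most two. By Section 2.2, each basis and each list is computed in $\Gamma^{O(1)}$ time.

**Lemma 3.3** *Every configuration can be turned into a listed one, with the same active objects, so that $G_{ij}$ changes by at most $\nu L_{P(i,j)}u_{ij}$ and $K_{ij}$ by at most $\nu u_{ij}$.*

**Proof:** Replace the poses and sites one at a time by the listed ones in the same grid cubes. Each replacement changes coordinates by $O(\kappa)$. A pair with $P(i,j)=P$ is affected by $O(h)$ replacements, and all the basis sites involved are carried into $\Omega_P$. So (3) and (5) give the first bound.

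If $L_P\le\Gamma^{40}u_P$, the distance $|x_i-x_j|$ changes by at most $\sqrt{\nu L_Pu_P}$, which suffices. Otherwise $P$ is nonterminal, and (4) gives $|x_i-x_j|\ge L_P/\Gamma^5$. Dividing the change of $G_{ij}$ by this distance gives the second bound. □

## 4 Graph Embedding

### 4.1 The objective

Let $\eta=\Theta(\lambda^{-3})$ be a power of two. A pair is *fine* if $P=P(i,j)$ is nonterminal and the dyadic cubes of side $\eta L_P$ containing $y_i$ and $y_j$ touch. All other pairs are *plain*. For fine pairs we use an upper bound on the error that is easier to track.

Call the numbers $2^kL_0$, $k\in\mathbb Z$, *dyadic lengths*. For a fine pair, take the first midplane of the cube of $P$ that separates $y_i$ from $y_j$. Let $w_{ij}$ be the larger of their distances to it, rounded down to a dyadic length. Then $w_{ij}\le r_{ij}$.

From now on, a configuration also gives each active object a *radius* $\rho_i$. This is $0$ or a dyadic length in $[L_h/\Gamma^4,\Gamma^{11}L_T]$, where $T$ is the terminal cluster of $i$. Summing over ordered pairs of active objects, put
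$$\Phi=\sum_{\rm plain}(K_{ij}^2-2\bar R_{ij}K_{ij})+\sum_{\rm fine}\frac{2G_{ij}^2}{\max(w_{ij},\rho_i,\rho_j)^2}+\sum_{i\in V'}\pi_i .$$
The *penalty* $\pi_i$ is $\Gamma^5\sigma^2n$ if $i$ is inactive. Otherwise it is $4\sum_j\min(\rho_i,\Gamma^{35}u_{ij})^2$, summed over all $j\in V$ such that $(i,j)$ is fine and $r_{ij}<\rho_i$.

**Lemma 4.1** *For valid $\sigma$, the following hold with probability at least $3/4$.*

*(i) Every configuration, with active set $U$, satisfies*
$$E_U(X)-E_U(Y)+\Gamma^5\sigma^2n\,|V'\setminus U|\le\Phi+O(\sigma^2n^2/\lambda^2).$$

*(ii) Some listed configuration has $\|K\|\le3\sigma n$ and*
$$\Phi\le E_{V'}(X^*)-E_{V'}(Y)+O(\sigma^2n^2/\lambda^2).$$

**Proof:** A pair can be fine in a cube of side $L$ only if $r_{ij}\le2\sqrt d\,\eta L$, and it is separated there with probability $O(r_{ij}/L)$. So it is fine with probability $O(\eta)$, and $\sum_{\rm fine}R_{ij}^2$ has expectation $O(\eta\sigma^2n^2)$. We apply Markov's inequality to this sum and to the two further sums bounded in (ii).

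(i) We have $E_U(X)-E_U(Y)=\sum(K^2-2RK)$. Plain pairs are handled by (4). For a fine pair, use $K^2-2RK\le2K^2+R^2$, and let $\rho=\max(\rho_i,\rho_j)$. If $r_{ij}\ge\rho$, then $K^2\le G^2/\max(w_{ij},\rho)^2$. If $r_{ij}<\rho$, then $K^2\le|G|\le G^2/\rho^2+\rho^2$, and also $|K|\le\Gamma^{35}u_{ij}$. In that case the penalty pays the excess.

(ii) We choose radii that do not depend on the rotation or the shift. Let $o(z,\rho)$ be the mean of $x_j^*$ over the $j$ with $|y_j-z|\le2\rho$. Let $\rho_i$ be the largest dyadic length $\rho\ge L_h/\Gamma^4$ for which some $z$ has
$$|y_i-z|\le\rho\quad\text{and}\quad|x_i^*-o(z,\rho)|>4\rho,$$
and let $\rho_i=0$ if there is none. For such $z$, the mean of $K^*_{ij}$ over these $j$ is at least $\rho$, by convexity. Hence
$$\rho_i^2\cdot\#\{j:r_{ij}\le\rho_i\}\le\sum_jK_{ij}^{*2}.\tag{6}$$

Use these radii in the configuration of Lemma 3.2. They are allowed for active $i$: if $\rho_i$ exceeds the diameter of the parent $P$ of $T$, then (6) gives $\rho_i\le\Gamma^{10}u_P\le\Gamma^{11}L_T$. By (6), the penalties of active objects have expected sum $O(\eta\sigma^2n^2)$.

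Consider a fine pair of retained objects, with $r=r_{ij}$ and $\rho=\max(\rho_i,\rho_j)$. Take $z=y_i$ and the least dyadic length that is at least $r$ and exceeds $\rho$. The definition of the radii gives $D^*_{ij}\le17\max(r,\rho)$. So if $r\le\rho$, the term of this pair in $\Phi$ is $O(K^{*2}_{ij})$.

If $r>\rho$, the term is $O(K_{ij}^{*2}r^2/t^2)$, where $t\ge r/\Gamma^4$ is the difference of $y_i$ and $y_j$ in the separating coordinate. Given the rotation, this coordinate separates the pair at side $L$ with probability at most $2t/L$. Summing over $L\ge r/(2\sqrt d\eta)$, the expected term is
$$O(\eta K_{ij}^{*2})\cdot\mathbb E\big[(r/t)\,\mathbf 1\{t/r\ge\Gamma^{-4}\}\big]=O(\eta\lambda K_{ij}^{*2}).$$
Here we used that $t/r$ has bounded density near $0$, or equals $1$ when $d=1$. Thus the fine terms have expected sum $O(\sigma^2n^2/\lambda^2)$.

It remains to compare the plain terms with $\sum_{V'\times V'}(K^{*2}-2RK^*)$. Omitting an unclipped pair increases this sum by at most $\bar R_{ij}^2$. Omitting or truncating a clipped pair increases it by at most $2|R_{ij}K_{ij}^*|$. The rows and penalties of inactive retained objects contribute $O(\Gamma^{-6}\sigma^2n^2)$. Clipped pairs contribute at most $2\sigma^2n^2/\Gamma$, by Lemma 3.2(ii) and Cauchy–Schwarz. Finally, apply Lemma 3.3 and (1). □

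### 4.2 Combining the clusters

We process levels from the bottom up. A change at level $\ell$ affects pairs of every level $p<\ell$. Paying an approximation error at each of the $h$ levels would cost too much. We therefore group the index pairs $(p,\ell)$, $0\le p\le\ell\le h$, into *blocks* $I\times J$, where $I$ and $J$ are intervals.

Each $(p,\ell)$ with $\ell-p<17\lambda$ is a *near* block by itself. It is *diagonal* if $p=\ell$. The remaining index pairs form a triangle. Cut this into a rectangle and two triangles of half the size, and recurse. The resulting *far* blocks satisfy $\min J\ge\max I+17\lambda$. Every $p$, and every $\ell$, occurs in $O(\lambda+\log h)=O(\lambda)$ blocks.

**Tests.** Take a block $I\times J$ and a cluster $Q$ of level $\min J$. For a diagonal block, take only terminal $Q$. Let $B$ be the $Q\times V$ matrix that equals $\bar R$ on plain pairs with level in $I$ and is $0$ elsewhere. For $m=\lambda^{O(1)}$, fixed below, we find unit vectors $v_1,\dots,v_m$, the *tests* of $B$, and a number $0\le\mu\le\Gamma^{O(1)}|Q|\sigma^2n$ such that
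$$e_B=\Big\|BB^T-\frac\mu m\sum_kv_kv_k^T\Big\|\quad\text{has expectation at most}\quad\frac{\|B\|^2}{\sqrt m}+\kappa|Q|\sigma^2n.\tag{7}$$

We sample twice. Each time we use the fact that the mean of $s$ independent copies of a random matrix of norm at most $b$ has expected error at most $b/\sqrt s$.

First, for each $p\in I$, draw $s=\Gamma^{O(1)}$ columns uniformly from the level-$p$ ancestor $P$ of $Q$. Zero those whose pairs have another level, and scale by $\sqrt{|P|/s}$. The resulting matrix $\hat B$ has $\mathbb E\hat B\hat B^T=BB^T$. Since $|\bar R_{ij}|\le\Gamma^{50}u_{ij}$, the expected error is at most $\kappa|Q|\sigma^2n$ for large enough $s$. Second, put $\mu=\|\hat B\|^2$, draw $m$ columns of $\hat B$ with probability proportional to squared length, and normalize them. If $\mu=0$, take any tests.

**Types.** Let $\zeta=\Theta(\lambda^{-6})$ be a power of two. Divide the cube of a cluster $q$ into *boxes* of side $\zeta L_q$. A *centering* gives each box $\beta$ a point $c_\beta$ from a grid of mesh $L_q/\sqrt d$, within distance $\Gamma^{16}L_q$ of the cube.

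Partition the ball of radius $\Gamma^{17}L_q$ about $c_\beta$ into $O(\lambda\zeta^{-d})$ regions, so that the region containing $x$ has diameter at most $\zeta(L_q+|x-c_\beta|)$. One grid for each dyadic annulus achieves this. The *type* of an active object with site $(y_i,x_i)\in\Omega_q$ records:

- the box of $y_i$ and the region of $x_i$;
- the distances from $y_i$ to the faces of the cube, rounded down to dyadic lengths;
- the value $\max(\rho_i,L_q/\Gamma^4)$.

There are $\lambda^{O(1)}$ types.

**Signatures.** Given a centering, the *signature* of a configuration of $q$ lists, for each type,
$$\frac1{|q|}\sum\alpha_i\alpha_i^T\qquad\text{and}\qquad\frac{\sum v(i)\,\alpha_i}{\sqrt{|q|}\;\|v|_q\|}.$$
The sums run over the active objects of that type, $\alpha_i$ denotes their coordinates in the basis of $q$, and $0/0=0$. The vector $v$ runs over the tests of all matrices $B$ for which $Q\supseteq q$ and $J$ contains the level of $q$. A signature has $\lambda^{O(1)}$ entries, all in $[-1,1]$.

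**Tables.** A *candidate* for a nonterminal $q$ chooses a table entry and a listed pose for each child. Its *cost* consists of all terms of $\Phi$ internal to $q$, including the penalties. We estimate it with fresh samples at each level. For each centering, and each grid cube of side $\kappa$ in signature space, the table of $q$ keeps one candidate of least estimated cost.

For terminal $q$, every listed configuration is a candidate, and its cost consists of the penalties only. Here we halve the set $q$ recursively and build tables in the same way, keeping the centering, types, basis and tests of $q$ fixed. Signatures of subsets are normalized by their own sizes and norms. By Cauchy–Schwarz, each of the $O(\log n)$ rounds moves the signature of $q$ by at most $\kappa$ per entry.

In both cases the table has the following property.

**(T)** For every centering and every candidate, some table entry has a signature within $\nu$ of the candidate's, and a cost larger by at most $\nu|q|\sigma^2n$.

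For the analysis, let $X^{h+1}$ be the configuration of Lemma 4.1(ii). Obtain $X^\ell$ from $X^{\ell+1}$ by applying (T) to every cluster $q$ of level $\ell$. In doing so, choose $c_\beta$ within $L_q$ of the current mean of the $x_i$ over the active objects of $\beta$, if there are any. Then $X^0$ is in the table of the root.

Fix a block and one of its clusters $Q$. Call $X^{\max J+1}$ *old* and $X^{\min J}$ *new*. They have the same poses down to level $\min J$. So (3) and the pointwise bound in (4) also hold between an old and a new site.

Hold all columns in their old state, or all in their new state. Let $K$ and $K'$ be the $Q\times V$ matrices of values $K_{ij}$ for the old and the new rows. Entries are set to $0$ unless the pair is plain, has level in $I$, and is active at both ends. A subscript $j$ selects a column, and $u_j$ is the value of $u_{ij}$ on that column.

**Lemma 4.2** *There are matrices $H,H'$ of rank at most $r_0=\lambda^{O(1)}$, with $r_0$ independent of $m$, such that for every column $j$ with level in $I$ and every test $v$ of $B$,*
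$$\|K_j-H_j\|+\|K'_j-H'_j\|\le O(\lambda^{-3})(\|K_j\|+\|K_j'\|)+(\nu+\chi)\sqrt{|Q|}\,u_j,\tag{8}$$
$$\big|\|H_j'\|^2-\|H_j\|^2\big|\le\nu|Q|u_j^2,\qquad|v^T(H_j'-H_j)|\le\nu\sqrt{|Q|}\,u_j.\tag{9}$$
*Here $\chi=O(\zeta)$ for diagonal blocks and $\chi=0$ otherwise. All other columns vanish.*

**Proof:** Replace each entry $G_{ij}/D_{ij}$ by $G_{ij}/\hat D_{ij}$. For a far block, $\hat D_{ij}$ is the supremum of $D(\cdot,\omega_j)$ over $\Omega_Q$. For a near block, it is the supremum over the box and region of $i$. On the rows of one type, the resulting matrix has rank at most $2d+2$.

Let $P=P(i,j)$. We have $\hat D\ge\eta L_P$ in nondiagonal blocks and $\hat D\ge\zeta L_P/2$ in diagonal ones. By (3) and (5), on each type the entry is a linear function of $\alpha_i$ with coefficients at most $\Gamma^{O(1)}u_j$. So (T) gives (9) for near blocks.

For far blocks, both $\hat D$ and plainness depend only on $j$. We add up the changes over all $\ell\in J$ and all $q\subseteq Q$ of level $\ell$. At each level, $\sum_q\sqrt{|q|}\,\|v|_q\|\le\sqrt{|Q|}$. This gives (9) again.

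We turn to (8). The error in an entry is $|K_{ij}|(1-D_{ij}/\hat D_{ij})$. In a far block, $D$ varies over $\Omega_Q$ by at most $\Gamma^{16}L_Q\le\zeta L_P$, while $D\ge\eta L_P$. The relative error is $O(\lambda^{-3})$.

In a near block, put $L=L_Q$. For an old or new row $i$ in box $\beta$, put $\xi=L+|x_i-c_\beta|$. Then $\hat D-D=O(\zeta\xi)$, so the error is always $O(\zeta\xi)$. There are three cases.

1. If $D\ge\eta\xi/20$, the relative error is $O(\zeta/\eta)=O(\lambda^{-3})$.
2. If $D<\eta\xi/20$ and $\xi\le20L$, then $r_{ij}<\eta L$. For a plain pair this forces the block to be diagonal, and the error is $O(\zeta L)=O(\zeta u_j)$.
3. Otherwise, suppose that $\beta$ has old active rows. Their mean position is at distance at least $0.85\xi$ from $x_j$, while $r_{i'j}\le0.1\xi$ throughout $\beta$. So the mean of $K_{i'j}$ over those rows is at least $0.75\xi$. The squared error is therefore $O(\zeta^2)$ times the mean of $K_{i'j}^2$.

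The coordinates of each $\alpha_i$ sum to $1$. Hence (T) shows that $\beta$ has at most $\nu|Q|$ more new active rows than old ones. Bound the error in that many rows by $\Gamma^{35}u_j$. In case 3, the remaining rows contribute $O(\zeta^2)\sum_{i'\in\beta}K_{i'j}^2$. Summing over the boxes proves (8). □

**Lemma 4.3** *Let $m=r_0^2\lambda^{12}$, let $\sigma$ be valid, and assume the conclusions of Lemma 4.1. With probability at least $0.9$, we have $\Phi(X^0)\le\Phi(X^{h+1})+O(\sigma^2n^2/\lambda^2)$.*

**Proof:** By (T), the costs of the replaced clusters rise by $\nu\sigma^2n^2$ in total. It remains to treat, at step $\ell$, the pairs of level below $\ell$ and the pairs inside terminal clusters of level $\ell$. We change first the rows and then the columns. By symmetry, both are row changes, and we call them *half-steps*.

Consider a fine pair with $i\in q$ and $j\notin q$. Its being fine, and its denominator in $\Phi$, are determined by the type of $i$ and the state of $j$. Indeed, the separating midplane either contains a face of the cube of $q$, or has the same rounded distance from all interior points of that cube. Also $w_{ij}\ge L_P/(2\Gamma^4)\ge L_q/\Gamma^4$, where $P=P(i,j)$. So (T), (3), (5) and (1) show that the fine terms change by $\nu\sigma^2n^2$ in total.

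For plain pairs we add the changes block by block. Let $n_p$ be the number of objects in terminal clusters of level $p$, and put $z_p^2=\sigma^2n\,(n_p+n/(h+1))$. Let $k_p$ be the norm of $K$ on the plain pairs of level $p$.

By (8) and (9), a half-step of a block changes $k_p$ by $O(\lambda^{-3})(k_p+z_p)$. Level $p$ goes through $O(\lambda)$ half-steps, one after another. So $k_p+z_p$ stays below twice its initial value $N_p$, and $\sum_pN_p^2=O(\sigma^2n^2)$. It follows that the terms $K^2$ change by $O(\sigma^2n^2/\lambda^2)$ in total. By Cauchy–Schwarz, replacing $K,K'$ by $H,H'$ in the terms $\bar RK$ costs no more.

What remains is $\sum|\langle B,F\rangle|$, where $F=H'-H$ and the sum runs over all half-steps and clusters $Q$. Since $F$ has rank at most $2r_0$,
$$\langle B,F\rangle^2\le2r_0\|B^TF\|^2\le2r_0\Big(\frac\mu m\sum_k\|v_k^TF\|^2+e_B\|F\|^2\Big).$$
By (9) and (1), the first term in the bracket is at most $(\nu|Q|\sigma^2n)^2$. The bounds above give $\sum\|F\|^2=O(\lambda\sigma^2n^2)$. By (7) and Markov's inequality, $\sum e_B=O(\lambda\sigma^2n^2/\sqrt m)$ with probability at least $0.9$. Cauchy–Schwarz now bounds the sum by
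$$O(\lambda\sqrt{r_0}\,m^{-1/4}\sigma^2n^2)+\nu\sigma^2n^2=O(\sigma^2n^2/\lambda^2).\qquad\square$$

### 4.3 Time and space

Tables have $2^{\lambda^{O(1)}}$ entries. Choose $c$ so small that this, and every similar factor below, is $2^{O(\sqrt{\log n})}$.

**Lemma 4.4** *Given $V,Y,\sigma$, one can compute in $n2^{O(\sqrt{\log n})}$ time and $O(n)$ space a set $U\subseteq V$ with $|V\setminus U|\le n/\Gamma^3$ and an embedding $X$ of $U$ with the following properties. With probability $1-n^{-\omega(1)}$,*
$$E_U(X)\le(1+1/\Gamma)E_V(Y)+\sigma^2n^2/\Gamma.\tag{10}$$
*If $\sigma$ is valid, then $E_U(X)\le\min E_V+\sigma^2n^2/\lambda$ with probability at least $1/2$.*

**Proof:** Take the root entry of least estimated cost, with active set $U$ and embedding $X$. If $U$ is too small, return $V$ and $Y$. Otherwise estimate $\sum(K^2-2\bar RK)$ over $U\times U$. Return $X$ if the estimate is negative, and the restriction of $Y$ to $U$ if not. By (4), we return the better of the two up to $O(\Gamma^{-2})(\|R\|^2+\sigma^2n^2)$. This proves (10).

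For valid $\sigma$, Lemmas 4.1 and 4.3 give
$$E_U(X)+\Gamma^5\sigma^2n|V'\setminus U|\le E_{V'}(X^*)+O(\sigma^2n^2/\lambda^2).$$
This bounds the error and shows that $|V'\setminus U|\le2n/\Gamma^5$. Together with the bound on $|V\setminus V'|$, it holds with probability above $1/2$.

For the implementation, sort the objects in quadtree order, so that every cluster is an interval that can be found by binary search. Store with each object its terminal level and whether it is retained. For each depth and each kind of sample, store one sequence of $\Gamma^{O(1)}$ random reals, shared by all nodes of that depth. This is allowed because across such nodes we used only linearity of expectation and union bounds. Any computation can then be repeated with the same result.

The clusters, together with the halves inside terminal clusters, form a tree of depth $O(\log n)$. A table entry stores only its poses and the indices of its children's entries. Once a candidate for $q$ is written out in coordinates, its signature and estimated cost take $|q|\Gamma^{O(1)}$ time. The same bound holds for the tests of $q$.

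Call a node *small* if it has fewer than $\sqrt n$ objects. All tables below a small node $q$ can be built in $|q|2^{O(\sqrt{\log n})}$ time and $o(n)$ space. We keep tables and tests permanently only for the $O(\sqrt n\log n)$ other nodes.

To write out a candidate for a node $q$, follow the stored indices and rebuild the small subtrees one at a time. This takes $|q|2^{O(\sqrt{\log n})}$ time and $O(n)$ space. Candidates are handled one at a time, and summing over the tree gives the stated time. □

**Theorem 4.5** *For every fixed $d$ there is $c>0$ such that the following holds for every constant $C$ and all large $n$, with $\varepsilon=(\log n)^{-c}$ and $\tau=2^{-(\log n)^c}$. Given $M\ge\max\delta_{ij}$, a randomized algorithm uses $n2^{O(\sqrt{\log n})}$ time and $O(n)$ space. With probability at least $1-1/n$, it embeds a set $U$ of at least $(1-\tau)n$ objects in $\mathbb R^d$ so that*
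$$E_U(X)\le(1+\varepsilon)\,\mathrm{OPT}+M^2/n^C .$$

**Proof:** Start with all objects at the origin. For $t=0,1,\dots$, phase $t$ applies Lemma 4.4 successively $\lceil2\log_2n\rceil$ times with $\sigma_t=2M/2^t$. Stop after the first phase with $\sigma_t^2n^2\le M^2/n^C$. There are $O(\log^2n)$ calls, so at most $n/\Gamma^2$ objects are lost. By (10), the diameter stays $O(nM)$, as the lemma requires; we abort if it does not.

Suppose that phase $t$ begins with error at most $\sigma_t^2n^2/2$, as phase $0$ does. By (10), $\sigma_t$ is valid throughout the phase. Except with probability $O(n^{-2})$, some call succeeds. The phase then ends with error at most
$$(1+1/\lambda)\mathrm{OPT}+2\sigma_t^2n^2/\lambda .$$
If $\mathrm{OPT}\le\sigma_t^2n^2/16$, this is at most $\sigma_{t+1}^2n^2/2$.

Hence the displayed bound holds for the first phase with $\sigma_t^2n^2<16\,\mathrm{OPT}$, or for the last phase if there is no such phase. By (10), later phases add $O(\log^2n/\Gamma)(\mathrm{OPT}+\sigma_t^2n^2)$. The final error is at most $(1+O(1/\lambda))\mathrm{OPT}+M^2/n^C$. □

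### 4.4 Embedding all objects

**Theorem 4.6** *For fixed $d$ and large $n$, with $\varepsilon$ and $\tau$ as above, a randomized algorithm uses $O(n^2)$ time and $O(n)$ space. With probability at least $1-1/n$, it embeds all of $S$ in $\mathbb R^d$ so that $E_S(X)\le(1+\varepsilon)\mathrm{OPT}+\tau\Delta^2$.*

**Proof:** Scan the dissimilarities to find $M=\max\delta_{ij}$, the value $\Delta$, and the set $Z$ of objects with $\sum_j\delta_{ij}^2>\Gamma\Delta^2/n$. Then $|Z|\le n/\Gamma$. Run the algorithm of Theorem 4.5 on $V=S\setminus Z$ with $C=1$. It loses at most $n/\Gamma^2$ objects.

Translate the result to have mean $0$, and put the lost objects at $0$. Since $E_U(X)=O(\Delta^2)$, we have $\sum_{j\in V}|x_j|^2=O(\Delta^2/n)$. So each lost object adds $O(\Gamma\Delta^2/n)$ to the error. If $X^*$ is optimal for $S$, we obtain
$$E_V(X)\le(1+\varepsilon)E_V(X^*)+O(\Delta^2/\Gamma).$$

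Put each $i\in Z$ at any point whose norm is the mean of $\delta_{ij}$ over $j\in V$. Then $\sum_{i\in S}|x_i|^2=O(\Delta^2/n)$. The same bound holds for $X^*$ once it is centered.

In either embedding, replace $|x_i-x_j|$ by $|x_i|$ for $i\in Z$, $j\in V$, and by $0$ for $i,j\in Z$. This changes the matrix of distances by $O(\Delta/\sqrt\Gamma)$ in norm. After the replacement, our choice of the norms $|x_i|$ is optimal. So on the pairs that meet $Z$, our error exceeds that of $X^*$ by $O(\Delta^2/\sqrt\Gamma)=o(\tau\Delta^2)$. □

**Corollary 4.7** *If $1\le\delta_{ij}\le\tau^{-1/(d+3)}$ for all $i\ne j$, then all of $S$ can be embedded with $E_S(X)\le(1+2\varepsilon)\mathrm{OPT}$, within the time, space and probability bounds of Theorem 4.5.*

**Proof:** Use $M=\tau^{-1/(d+3)}$, and put the lost objects at the mean of the others. This adds $O(\tau M^2n^2)$ to the error.

An optimal embedding has half of its points in a ball of radius $O(M)$. Cover this ball by $O(M^d)$ sets of diameter $1/2$. Then $\Omega(n^2/M^d)$ pairs of distinct objects share a set, and each has squared error at least $1/4$. So $\mathrm{OPT}=\Omega(n^2/M^d)$. The claim follows because $\tau M^{d+2}=o(\varepsilon)$. □

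## 5 A Reduction from Max-Cut

Making the additive term of Theorem 4.6 polynomially small would have a strong consequence. That consequence contradicts the gap version of the Exponential Time Hypothesis. Refutations of the hypothesis have recently been claimed (see the discussion in [6]), so we state only the reduction.

**Theorem 5.1** *Let $d\ge4$ and $k\ge2$. Suppose that for every fixed $\epsilon>0$, an $O(n^k)$-time algorithm achieves $E_S\le(1+\epsilon)\mathrm{OPT}+\Delta^2/n^3$ with probability at least $2/3$. Then, on the same machine and for every $\gamma\in(0,1)$, a cut within $\gamma m$ of the maximum in a simple graph with $m$ edges can be found in $O(2^{\gamma m})$ time with probability at least $1/2$.*

**Proof:** Let $N=\lceil2^{\gamma m/(40k)}\rceil$, $H=N^{-2}$ and $w=8H^4N^2\ln N$. Place the vertices independently and uniformly in $[0,1]^3\subset\mathbb R^{d-1}$, and draw the edges straight. With probability $1-o(1)$, every edge $e$ has length $l_e\ge1/m$.

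Put $n_e=\lfloor Nl_e/2\rfloor-1$. Each end of $e$ *owns* $n_e$ objects located at that end, and $n_e$ more on the edge at distances $1/N,\dots,n_e/N$ from it. For two such objects at distance $r$, let $r'=\sqrt{r^2+4H^2}$. Their dissimilarity is:

- $r$, if they have the same owner;
- $r'$, if they lie on the same edge and have different owners;
- $(r+r')/2$ otherwise.

Add $N^{40}$ further objects at the origin and at each unit vector of $\mathbb R^{d-1}$. These have their true distances as mutual dissimilarities, and dissimilarity $\sqrt{r^2+H^2}$ to an edge object at distance $r$. Thus $n=\Theta(N^{40})$.

Call an embedding *signed* if it leaves the added objects in place and lifts each edge object to height $\pm H$. In a signed embedding, a pair of the first two kinds costs $0$, or $(r'-r)^2$ if it is violated. The third kind contributes a fixed amount $W\le\sum H^4/r^2$.

In a pair of the third kind, one owner is not an end of the other object's edge. Given all other vertices, the position of the object it owns has density at most $4$. Hence $\mathbb E[1/r^2]=O(1)$. With probability at least $0.9$, we therefore have $W=O(m^2N^2H^4)=O(kmw/\gamma)$.

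Given a cut, give each object the sign of its owner. Each uncut edge then costs $(1+o(1))w$, by a harmonic sum, and cut edges cost nothing.

Conversely, take a signed embedding of error $O(mw)$. All objects located at one vertex have the same sign, since a violation there costs $4H^2$. These signs define a cut. Order the objects of an uncut edge along it. For each $s\le n_e$, every residue class modulo $s$ forms a chain from one end to the other. It therefore contains a violated pair of consecutive members, at distance at most $(s+3)/N$. The edge costs at least
$$(1-o(1))\,8H^4N^2\sum_{s\le n_e}\frac{s}{(s+3)^2}=(1-o(1))w .$$

The embedding returned by the assumed algorithm has error at most $1$. By averaging, choose one added object from each of the $d$ groups so that their distances to each other and to all edge objects are correct within $O(N^{-20})$. After an isometry, these distances determine the first $d-1$ coordinates and the squared norm of each edge object within $O(N^{-20})$. So each edge object is within $O(N^{-10})$ of a signed position, and rounding to a signed embedding adds $o(w)$ to the error.

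Also $\Delta^2/n^3=o(w)$. The resulting cut therefore misses the optimum by $O(\epsilon km/\gamma)+o(m)$ edges. Take $\epsilon$ to be a small multiple of $\gamma^2/k$. □

## 6 Conclusions and Future Work

In every fixed dimension, linear space and almost linear time suffice to embed all but $o(n)$ objects with error $(1+o(1))\mathrm{OPT}$, up to a polynomially small additive term. Two questions remain. The first is whether the outliers can be avoided for $d\le3$, where Theorem 5.1 does not apply. The second is whether a simpler algorithm, fast enough to be used, has a comparable guarantee.
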